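# A short proof of exact convex relaxation for hybrid electric vehicles with prescribed speed

Claude

*Autonomous unpublished manuscript*

**Abstract—** Murgovski et al. showed that the power-split problem of a series hybrid vehicle with prescribed speed can be solved through a convex relaxation of its battery and electric machine losses. We prove this with one application of the intermediate value theorem. As in their formulation, the braking and motoring powers have no upper limit. The only property of the component models that we need holds for every continuous, nonnegative machine loss. The proof turns any feasible relaxed point into a feasible point of the original problem with the same cost. For the problem with free speed, we show by example that their exactness condition is insufficient when the generator saturates. We prove that it becomes sufficient if, wherever the generator saturates, the battery loss does not exceed the auxiliary power.

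## I. INTRODUCTION

Convex optimization is an established tool for assessing, sizing and controlling hybrid electric vehicles (HEVs) [1], [2]. Nonlinear losses make the power balance of such a vehicle non-convex. The usual remedy is to let the modeled losses exceed the physical ones, and one must then show that the real powertrain can attain the relaxed optimum.

For backward simulation, in which the speed is prescribed, this is Proposition 1 of Murgovski et al. [3]. Their proof separates the instants at which the generator delivers power from those of electric driving. For the latter, it studies an auxiliary maximization of the recuperated energy. An earlier proof [4] is described in [3] as needing a different formulation and stronger monotonicity. Heuts and Donkers [5] treat general power networks through duality, under differentiability and rank conditions.

The idea of sending surplus power to the brakes is not new, and it appears at the end of the proof in [3]. The arguments closest to ours are those of East and Cannon [6], for a battery/supercapacitor vehicle, and Moehle [7], for a vehicle with one energy source. Both keep the stored-energy trajectory and recover the braking power from an increasing, invertible drivetrain characteristic. The hypotheses of [3] do not provide such a characteristic.

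This paper observes that the braking power and the two relaxed losses matter only through their sum, so it suffices to solve one scalar equation at each instant. The resulting proof of [3, Proposition 1] needs no case distinction, optimality argument, multiplier or monotonicity. It also corrects the formula for the braking power given in [3].

In addition, we examine forward simulation, in which the speed is optimized. The condition in [3, Proposition 2] does not account for the upper limit of the generator, and we give a counterexample and a corrected statement. These are independent of the main proof.

## II. POWERTRAIN MODEL AND CONTROL PROBLEM

We use the series HEV model of [3]. An engine generator unit (EGU) and a battery supply an electric machine (EM) and an auxiliary load $P_A\ge0$. The battery has energy $E_B$ and internal power $P_B=-dE_B/dt$. The EGU has output $P_G$ and a given on/off signal $\sigma_G\in\{0,1\}$. With a demand $P_V$ at the wheels and a braking power $P_{brk}$, the EM delivers

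$$P_M=P_V+P_{brk}.$$

The powers dissipated by the EGU, the battery and the EM are $P_{Gd}(P_G,\sigma_G)$, $P_{Bd}(P_B,E_B)$ and $P_{Md}(P_M,v)$. The following properties are assumed in [3]:

1) $P_{Gd}$ is convex and increasing in $P_G$.
2) $P_{Bd}$ is convex.
3) The battery limit $P_{Bmin}(E_B)$ is convex and $P_{Bmax}(E_B)$ is concave.
4) $P_{Md}$ is convex.

In backward simulation, the speed $v$, the demand $P_V$, the drag and rolling force $F_{Vd}$ and the EM limit $P_{Mmin}$ are known signals. Let $W$ denote the total power dissipated in the brakes, the battery and the EM. Problem (7) of [3] then reads

$$\min\ \int_0^{t_f}\big(P_{Gd}(P_G,\sigma_G)+W+vF_{Vd}+P_A\big)\,dt \tag{1a}$$

subject to

$$E_B(0)=E_B(t_f)=E_{B0},\qquad E_B\in[E_{Bmin},E_{Bmax}], \tag{1b}$$

$$P_B=-dE_B/dt\in[P_{Bmin}(E_B),P_{Bmax}(E_B)], \tag{1c}$$

$$P_G=W-P_B+P_V+P_A\in[0,\sigma_GP_{Gmax}], \tag{1d}$$

$$P_{brk}\ge\max\{0,P_{Mmin}-P_V\}, \tag{1e}$$

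$$W=P_{brk}+P_{Bd}(P_B,E_B)+P_{Md}(P_V+P_{brk},v). \tag{1f}$$

As in [3], there is no upper limit on $P_M$. Such a limit is considered in Section III-B.

We use just one property of the component models:

**(A)** At each instant, the electrical EM power $P_M+P_{Md}(P_M,v)$ is continuous in $P_M\in\mathbb R$ and tends to $+\infty$ as $P_M\to+\infty$.

The model of [3] satisfies (A). Continuity follows from 4), and growth follows because a dissipated power is nonnegative. This sign convention is not among the listed properties 1)–4), but Section V-A shows that the result is false if the loss may be arbitrarily negative.

The problems are understood to be sampled, as in [3]. The proofs also hold in continuous time, with absolutely continuous states, measurable data and controls, and pointwise relations read almost everywhere.

## III. EXACTNESS FOR BACKWARD SIMULATION

### A. The relaxed problem

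Problem (10) of [3] replaces the two losses in (1f) by variables $x_B$ and $x_M$:

$$\min\ \text{(1a)}\quad\text{s.t. (1b)–(1e)},\quad W=P_{brk}+x_B+x_M, \tag{2a}$$

$$x_B\ge P_{Bd}(P_B,E_B),\qquad x_M\ge P_{Md}(P_V+P_{brk},v). \tag{2b}$$

It is convex under 1)–4).

**Proposition 1.** *Assume (A). Every feasible point of (2) yields a feasible point of (1) with the same $E_B$, $P_G$ and cost, by keeping or raising $P_{brk}$. The two problems have the same optimal value, and every minimizer of (2) yields a global minimizer of (1). If (2b) holds with equality, $P_{brk}$ needs no change.*

*Proof.* Take a feasible point of (2). At each instant, put

$$f(b)=b+P_{Bd}(P_B,E_B)+P_{Md}(P_V+b,v).$$

By (2), $f(P_{brk})\le W$. By (A), $f$ is continuous and tends to $+\infty$. The intermediate value theorem therefore gives a solution of

$$f(b)=W,\qquad b\ge P_{brk}. \tag{3}$$

Use the smallest solution as the new braking power; this is $P_{brk}$ itself if (2b) is tight. Then (1e) and (1f) hold. The cost and the constraints (1b)–(1d) depend only on $E_B$ and $W$, which have not changed.

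Conversely, every feasible point of (1) is feasible in (2), at the same cost, with $x_B=P_{Bd}$ and $x_M=P_{Md}$. The two problems thus attain the same set of costs. $\square$

This proves all of [3, Proposition 1]. For nonnegative losses $f(b)\ge b$, so the new braking power lies in $[P_{brk},W]$.

In continuous time, the new braking power is measurable. Indeed, the smallest solution of (3) is at most $r$ exactly when

$$r\ge P_{brk}\quad\text{and}\quad\sup_{\theta\in\mathbb Q\cap[0,1]}f\big(P_{brk}+\theta(r-P_{brk})\big)\ge W.$$

### B. Tightness and an upper machine limit

Two further facts follow at little cost. Neither is needed for Proposition 1.

**Corollary 1.** *Assume (A), and let $P_{Gd}$ be nondecreasing in $P_G$. At a minimizer of (2), the inequalities (2b) are tight wherever $P_G>0$.*

*Suppose also that $P_{Bd},P_{Md}\ge0$ and $P_{Bmax}(E_B)\le P_{Mmax}+P_A$ throughout. If the constraint $P_M\le P_{Mmax}$ is added to both problems, every minimizer of (2) still yields a global minimizer of (1) through (3).*

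*Proof.* Let $\delta$ be the total slack in (2b). With or without the added constraint, reducing this slack by $\min\{\delta,P_G\}$ preserves feasibility and lowers the integrand by at least that amount. At a minimizer, therefore, $\delta=0$ or $P_G=0$ at each instant.

Where $\delta=0$, the construction (3) leaves $P_M$ unchanged. Where $P_G=0$, equations (1d) and (1f) give, for the new point,

$$P_M=P_B-P_{Bd}-P_{Md}-P_A\le P_{Bmax}-P_A\le P_{Mmax}.$$

The new point is thus feasible and attains the relaxed optimal cost. $\square$

## IV. EXACTNESS FOR FORWARD SIMULATION

### A. The relaxed problem

In [3, Section IV], the independent variable is the distance $s$, and the kinetic energy $E_V$ is a state, with $v=\sqrt{2E_V/m}>0$. The fuel power is $a_0\sigma_G+a_1P_G$, where $a_0\ge0$ and $a_1>0$. Writing a prime for $d/ds$, the battery power and loss are

$$P_B=-vE_B',\qquad P_{Bd}=\kappa P_B^2,\qquad\kappa>0.$$

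The variables $y_B$ and $y_M$ represent the battery and EM losses per unit distance, $y_t$ represents the time per unit distance, and $F_{brk}$ is the braking force. The relaxed problem is

$$\min\int_0^{s_f}\big((a_0\sigma_G+a_1P_A)y_t+a_1(y_B+y_M+F_{brk}+F_{Vd})\big)\,ds \tag{4a}$$

subject to

$$y_t\ge1/v,\qquad y_B\ge\kappa(E_B')^2/y_t, \tag{4b}$$

$$F_G=E_B'+y_B+y_M+F_{brk}+F_V+P_Ay_t\in[0,\sigma_GF_{Gmax}], \tag{4c}$$

$$(E_V,E_B,F_{brk},y_M)\in\mathcal C. \tag{4d}$$

The forces $F_V$, $F_{Vd}$ and $F_{Gmax}$ are determined by the trajectory $E_V$. The set $\mathcal C$ collects the boundary conditions, the EM loss inequality, and the limits on speed, travel time, battery, EM and braking. None of these involves $y_t$ or $y_B$. The *non-relaxed problem* is (4) with $y_t=1/v$.

### B. A corrected condition

Proposition 2 of [3] asserts exactness whenever the relaxed minimizer satisfies

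$$P_{Bd}\le P_A+\sigma_Ga_0/a_1\qquad\text{for all }s. \tag{5}$$

Its proof compares costs only. However, lowering $y_t$ to $1/v$ raises the battery loss, and a saturated EGU may be unable to supply the difference. Section V-B shows that (5) alone does not suffice.

The repair is to require $P_{Bd}\le P_A$ at saturation. The same inequality is among the tightness conditions that Ritari et al. [8] obtain for hybrid ships from the minimum principle.

**Proposition 2.** *Suppose that a minimizer of (4) satisfies (5), and that $P_{Bd}\le P_A$ wherever $F_G=\sigma_GF_{Gmax}$. Then changing only $y_t$ and $y_B$ turns it into a global minimizer of the non-relaxed problem, with the same cost.*

*Proof.* At each $s$, put

$$\delta=y_t-1/v,\qquad\lambda=\max\{P_A,\ P_{Bd}/(vy_t)\}.$$

For $0\le\varepsilon\le\delta$, replace $(y_t,y_B)$ by $(y_t-\varepsilon,\ y_B+\lambda\varepsilon)$. This preserves (4b), because $y_t-\varepsilon\ge1/v$ and

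$$\frac{\kappa(E_B')^2}{y_t-\varepsilon}-\frac{\kappa(E_B')^2}{y_t}=\frac{\kappa(E_B')^2\,\varepsilon}{y_t(y_t-\varepsilon)}\le\frac{P_{Bd}}{vy_t}\,\varepsilon\le\lambda\varepsilon.$$

It raises $F_G$ by $(\lambda-P_A)\varepsilon\ge0$ and changes the integrand by

$$a_1(\lambda-P_A-\sigma_Ga_0/a_1)\,\varepsilon.$$

Consider a point where $\delta>0$ and $\lambda>P_A$. There $vy_t>1$, so $P_A<\lambda<P_{Bd}$. The hypotheses then give $F_G<\sigma_GF_{Gmax}$ and $\lambda<P_A+\sigma_Ga_0/a_1$. The choice

$$\varepsilon=\min\Big\{\delta,\ \frac{\sigma_GF_{Gmax}-F_G}{\lambda-P_A}\Big\}>0$$

preserves feasibility and strictly lowers the integrand, which contradicts optimality.

Hence $\delta=0$ or $\lambda=P_A$ at every point. Taking $\varepsilon=\delta$ now gives $y_t=1/v$, leaves $F_G$ unchanged and does not raise the cost. The new point is feasible in the non-relaxed problem and optimal in its relaxation, so it is a global minimizer. $\square$

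## V. NUMERICAL EXAMPLES

All examples use normalized units, with $P_A=0$ and $\sigma_G=1$. Limits that are not specified are taken wide enough to be inactive.

### A. Backward simulation

Let $E_{Bmin}=E_{Bmax}$, so that $P_B=0$, and take

$$P_V=-2,\qquad P_{Gd}=P_G,\qquad P_{Bd}=P_B^2,\qquad P_{Md}=|P_M|/2.$$

The point $(P_{brk},x_B,x_M)=(0,0,2)$ is feasible in (2), with $W=2$ and $P_G=0$. It is optimal, since the integrand equals $2P_G$ plus a known term. Its total slack is $1$.

Equation (16) of [3] adds this slack to the braking power, giving $P_{brk}=1$. The EM loss then drops from $1$ to $1/2$, and $P_G=-1/2$ is infeasible. Equation (3) accounts for the change in the loss. It reads $b+|b-2|/2=2$ and gives $b=2$, with $P_G=0$.

To see that some condition such as (A) is needed, replace the EM loss by the convex but unphysical function $P_{Md}=-P_M-1$. Every braking power then gives $P_G=-1$, so (1) is infeasible. The point $(0,0,2)$ remains feasible in (2).

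### B. Forward simulation

Let $s_f=2$, let the speed limits and the reference speed all equal $1$, and allow a travel time of $2$. Take a lossless EM, $F_{Vd}=0$, and

$$a_0=6,\qquad a_1=2,\qquad\kappa=0.1,\qquad|P_B|\le5,\qquad F_{Gmax}=10.$$

Choose the road gradient so that $F_V=0$ on $[0,1)$ and $F_V=12.4$ on $[1,2]$. Every admissible battery power satisfies (5) strictly, since $P_{Bd}\le2.5<3=a_0/a_1$.

In the non-relaxed problem, $y_M,F_{brk}\ge0$ and (4c) force $P_B-0.1P_B^2\ge2.4$ on $[1,2]$. Hence $P_B\ge4$ there. Since $E_B(0)=E_B(2)$, it follows that $\int_0^1P_B\,ds\le-4$. By the Cauchy–Schwarz inequality, the integral of $P_B^2$ over each half is at least $16$. The cost is therefore at least

$$6\cdot2+2\cdot0.1\cdot32=18.4.$$

This value is attained with $P_B=-4$ on the first half and $P_B=4$ on the second.

The relaxed problem admits the following point, with $y_M=F_{brk}=0$. The travel time constraint of [3] is written in terms of $E_V$ and is satisfied.

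| Interval | $P_B$ | $y_t$ | $y_B$ | $F_G$ |
|---|---|---|---|---|
| $[0,1)$ | $-3$ | $1$ | $0.9$ | $3.9$ |
| $[1,2]$ | $3$ | $1.5$ | $0.6$ | $10$ |

Its cost is $6\cdot2.5+2\cdot1.5=18<18.4$. Both problems are feasible and (5) holds, yet their optimal values differ.

## VI. CONCLUSION

In the backward simulation problem of [3], the brakes and the EM together can dissipate any surplus that the relaxation assigns to the losses. Under (A), exactness therefore follows from the intermediate value theorem at each instant. In forward simulation, the battery loss condition of [3] guarantees exactness once it is strengthened to $P_{Bd}\le P_A$ where the generator saturates. Without a further condition, exactness can fail.
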